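# The Oracle Complexity of Exact Hit-and-Run Steps in Convex Regions

Claude

*Autonomous unpublished manuscript*

---

Each step of the Hit-and-Run sampler requires a uniform point on a chord whose endpoints are unknown. Karawatzki, Leydold, and Pötzelberger bounded the expected number of oracle calls for this task by $1+8.86\log(1/\rho)$, where $\rho$ is the ratio of the chord to a covering interval. We give a procedure that generates the same Markov chain with fewer calls in the worst case. Let the region be convex, of any dimension $d\ge2$, and let directions be uniform on the sphere. Suppose that the region lies between two balls around the starting point with radii $\delta\le1\le D$, where $D/\delta\le\gamma$ and $\gamma\ge4$. Then the $k$-th step needs $O(1+k^{-1}\log\log\gamma)$ expected calls, with an absolute constant. Thus $N$ steps need $O(N+\log(N+1)\log\log\gamma)$ calls. No exact procedure has a smaller order in the worst case over regions and dimensions. For fixed $N$ and $\gamma\to\infty$ the optimal number is asymptotic to $(1+\frac12+\dots+\frac1N)\log_2\log_2\gamma$.

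Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: hit-and-run sampling, ratio-of-uniforms method, oracle complexity, log-concave distributions, records

---

## 1. INTRODUCTION

A black-box sampler learns about its target only through an oracle, and in high dimensions the oracle calls often dominate the running time. The cost of a Markov chain sampler therefore depends on the number of calls per step as well as on the number of steps. Karawatzki et al. [2005] studied the calls per step for their HITRO algorithms, which run the *Hit-and-Run* sampler in the *Ratio-of-Uniforms* region of a density. Their Theorem 4.1 gives a bound that is logarithmic in the ratio of a covering interval to the current chord. For a ball in equilibrium they derived a bound of order $\sqrt n$, where $n$ is the number of variables. The mean cost of their procedure is now known exactly [Yallup et al. 2026; Campbell 2026], and for that procedure the logarithm cannot be removed.

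In this article we determine how many calls are needed when the chain is kept and the procedure for sampling on the chord is free. We assume throughout that the region is bounded and convex, that the starting point is interior, and that directions are uniform on the sphere. For a single chord the logarithm becomes a double logarithm with leading constant one (Theorem 4.2). Our main result (Theorem 4.6) shows that the $k$-th step pays only a fraction $1/k$ of such an initial cost, apart from a lower order term and an absolute constant. After a doubly logarithmic number of steps, every step needs fewer than 47 expected calls in every dimension. This requires no bounding box, no tuning, and no warm start. The total cost is optimal in the worst case up to a constant factor, and its leading constant is optimal for any fixed number of steps (Corollary 5.4).

Sections 2 and 3 recall the two underlying methods and earlier work. Section 4 contains the algorithm and its analysis, and Section 5 the lower bounds. We write $\log$ for the natural logarithm, $\mu$ for length or volume, $B(\mathbf z,\delta)$ for an open ball, and $H_N=1+\frac12+\dots+\frac1N$. Arithmetic with real numbers is taken to be exact.

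## 2. THE HIT-AND-RUN SAMPLER

Let $K\subset\mathbb R^d$, $d\ge2$, be a bounded convex set. An oracle call tells whether a given point lies in $K$. The sampler of Boneh and Golan [1979] and Smith [1984] can be written as follows.

0. Take an interior point $\mathbf Z_0=\mathbf z_0$ of $K$ and put $k=0$.
1. Draw a standard normal vector $\mathbf G_k\in\mathbb R^d$, independently of the past.
2. Draw $\lambda_k$ uniformly from $\Lambda_k=\{\lambda:\mathbf Z_k+\lambda\mathbf G_k\in K\}$.
3. Put $\mathbf Z_{k+1}=\mathbf Z_k+\lambda_k\mathbf G_k$, increase $k$, and return to Step 1.

Normalizing $\mathbf G_k$ would not change the chain, but the unnormalized vector is convenient for the proofs. Almost surely all $\mathbf Z_k$ are interior points.

The number of steps needed for convergence has been bounded by Lovász [1999], Lovász and Vempala [2006], and recently Kook and Vempala [2026]. Step 2 has a separate literature. Neal [2003] described stepping out, doubling, and shrinkage for the slice sampler. Kiatsupaibul et al. [2011] analyzed Hit-and-Run with an enclosing box. Yallup et al. [2026] and Campbell [2026] computed the cost of Neal's procedures as a function of the ratio of the initial width to the chord length. This cost is about five calls at the best ratio, and it grows at least logarithmically as the ratio tends to zero or infinity. The former authors tune the width for ellipsoids in equilibrium, and the latter gives tuning schemes with asymptotic guarantees.

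Closest to our methods is the work of Chewi et al. [2022]. They showed that sampling from a univariate smooth, strongly log-concave density with condition number $\kappa$ and known mode takes $\Theta(\log\log\kappa)$ calls. For multivariate densities of this type they implemented a step of the generalized Hit-and-Run sampler with $O(\log(\kappa d))$ amortized calls. We borrow two ideas from them: bisection over dyadic scales, and lower bounds obtained by hiding a scale that a sample must reveal. What we add is an analysis of how the scale changes along the chain, which holds from every interior starting point and in every dimension.

## 3. THE RATIO-OF-UNIFORMS METHOD

Let $f$ be a multiple of a density on $\mathbb R^n$ with mode $\mathbf x^*$, scaled so that $f(\mathbf x^*)=1$. Put

$$\mathcal A(f)=\{(\mathbf u,v)\in\mathbb R^{n+1}: 0<v<f(\mathbf u/v+\mathbf x^*)^{1/(n+1)}\}.$$

If $(\mathbf U,V)$ is uniform on $\mathcal A(f)$, then $\mathbf U/V+\mathbf x^*$ has density proportional to $f$ [Wakefield et al. 1991].

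**THEOREM 3.1** [KARAWATZKI ET AL. 2005]. *The set $\mathcal A(f)$ is convex exactly when $f^{-1/(n+1)}$ is a convex function (with value $+\infty$ where $f=0$). This includes all log-concave $f$.*

The HITRO chain is the Hit-and-Run chain in $K=\mathcal A(f)$ started at $(\mathbf 0,\frac12)$. One membership test takes at most one evaluation of $f$. Hence our upper bounds on oracle calls also bound the number of density evaluations.

## 4. THE ALGORITHM

We first treat one chord. Let $\Lambda$ be a bounded interval with $0$ in its interior. We call $r=\sup\{|\lambda|:\lambda\in\Lambda\}$ its *reach*.

### 4.1 Adaptive Uniform Sampling

Suppose that a covering interval $L\supseteq\Lambda$ is given, and let $\rho=\mu(\Lambda)/\mu(L)$. Adaptive uniform sampling, also called shrinkage, tests a uniform point of $L$. If the point lies in $\Lambda$ it is returned. Otherwise it replaces the endpoint of $L$ with the same sign, and the trial is repeated. The result is uniform on $\Lambda$.

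**THEOREM 4.1** [KARAWATZKI ET AL. 2005]. *The number $T$ of calls made by adaptive uniform sampling satisfies*

$$\mathbf E[T]\le 1+\frac{e}{1-\log2}\,\log(1/\rho).$$

Let $\ell=\mu(\Lambda)$, and let $L$ extend beyond $\Lambda$ by $a_-$ on the left and $a_+$ on the right. The exact value is

$$\mathbf E[T]=1+\log(1+a_-/\ell)+\log(1+a_+/\ell), \tag{1}$$

see Yallup et al. [2026] and, in averaged form, Campbell [2026, Prop. 3.4]. Here is a short derivation. Throw independent uniform points on the original $L$ and ignore those outside the current interval. A point at distance $t$ to the right of $\Lambda$ is tested exactly when no earlier point has fallen into $\Lambda$ or between $\Lambda$ and itself. The mean number of such tests is

$$\int_0^{a_+}\sum_{j\ge0}\Big(1-\frac{\ell+t}{\mu(L)}\Big)^j\frac{dt}{\mu(L)}=\int_0^{a_+}\frac{dt}{\ell+t}.$$

Adding the left side and the accepted point gives (1). In particular $\mathbf E[T]\ge1+\log(1/\rho)$, so a smaller order requires a different procedure.

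### 4.2 Scale Search

Given a guess $w>0$ for the reach, define

$$J^\pm=\min\{j\in\mathbb Z:\pm2^jw\notin\Lambda\},\qquad J=\max(J^+,J^-),\qquad I=\max(J,1-J).$$

Then

$$r\le2^Jw\le2r,\qquad 1\le I\le1+|\log_2(r/w)|. \tag{2}$$

One call decides whether $J^+\le j$, and likewise for $J^-$. The following search finds $J$. Its first part is an unbounded search in the manner of Bentley and Yao [1976]. Finding a maximum by such questions was studied by Gao et al. [1991].

1. Decide whether $J\le0$. For $s=0,1,2,\dots$ decide whether $I\le2^{s^2}$, and stop at the first positive answer. Now $J$ lies in a known range $(p,q]$ with $q-p=2^{s^2}$.
2. If $q-p=1$, return $q$. Otherwise halve the range $s$ times using only questions "$J^+\le j$?", keeping the lower half after a positive answer. This gives $(p',q']$ with $J>p'$ and $J^+\le q'$.
3. If $J^-\le q'$, replace $(p,q]$ by $(p',q']$ and go to Step 2. Otherwise $J=J^-$; find it in $(p,q]$ by bisection.

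Put

$$\psi(y)=3+(3+\sqrt y)^2=y+6\sqrt y+12 .$$

This function is increasing and concave.

**THEOREM 4.2.** *The scale search, followed by adaptive uniform sampling from $(-2^Jw,2^Jw)$, returns a uniform point of $\Lambda$. The total number $T$ of calls satisfies*

$$\mathbf E[T]\le\psi\big(\log_2(1+|\log_2(r/w)|)\big).$$

*In the setting of Theorem 4.1, the choice $w=\mu(L)$ gives $\mathbf E[T]\le\psi(\log_2\log_2(4/\rho))$.*

PROOF. Step 1 uses at most $2+2(s+1)$ calls and ends with $s=\lceil\sqrt{\log_2I}\,\rceil$. Steps 2 and 3 run for at most $s$ rounds of $s+1$ calls. If the test in Step 3 fails in round $i$, the final bisection takes $s^2-(i-1)s$ calls. So these two steps use at most $s^2+2s$ calls. The whole search uses at most $(s+2)^2\le(3+\sqrt{\log_2I})^2$.

By (2) the interval $(-2^Jw,2^Jw)$ covers $\Lambda$ up to endpoints. Assume by symmetry that $r$ is the right endpoint of $\Lambda$. Then $\ell+a_+\le2\ell$ and $\ell+a_-\le3\ell$, so (1) is at most $1+\log6<3$. The first claim now follows from (2). For $w=\mu(L)$ we have $\rho/2\le r/w\le1$, which gives the second. $\square$

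### 4.3 HITRO with Scale Search

Along the chain we use the result of each search as the guess for the next one.

---

**Algorithm 1** HITRO-scale

**Input:** Oracle for a bounded convex set $K$, interior point $\mathbf z_0$, sample size $N$. For a density $f$ take $K=\mathcal A(f)$ and $\mathbf z_0=(\mathbf 0,\frac12)$.

**Output:** Hit-and-Run chain $\mathbf Z_1,\dots,\mathbf Z_N$.

1: **for** $k=0,\dots,N-1$ **do**

2: &emsp; Draw a standard normal vector $\mathbf G_k$. If $k=0$, set $w\leftarrow1/\|\mathbf G_0\|$.

3: &emsp; Find $J$ for $\Lambda_k$ and the guess $w$. Set $w\leftarrow2^Jw$.

4: &emsp; Draw $\lambda_k\in\Lambda_k$ by adaptive uniform sampling from $(-w,w)$.

5: &emsp; Set $\mathbf Z_{k+1}\leftarrow\mathbf Z_k+\lambda_k\mathbf G_k$.

---

Whatever the guess, $\lambda_k$ is uniform on $\Lambda_k$. Thus the output has exactly the law of the chain in Section 2. The stored number $w$ affects only the cost.

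### 4.4 Consecutive Chords

For an interior point $\mathbf z$ let $r(\mathbf z,\mathbf g)=\sup\{|\lambda|:\mathbf z+\lambda\mathbf g\in K\}$, with $r(\mathbf z,\mathbf 0)=\infty$. Put

$$R_k=r(\mathbf Z_k,\mathbf G_k),\qquad \Delta_k=\log(R_k/R_{k-1}),\qquad \Delta_k^-=\max(-\Delta_k,0).$$

Passing to the closure of $K$ changes neither the reaches nor the law of the chain, so in this subsection we assume that $K$ is closed. We show first that the reach is unlikely to drop by much in one step.

**LEMMA 4.3.** *For every interior starting point and every $k\ge1$ we have $\mathbf E[\Delta_k^-]\le9/4$.*

PROOF. By the Markov property we may take $k=1$. By rotation invariance we may write

$$\mathbf G_0=\mathbf G\cos\phi+\mathbf G'\sin\phi,\qquad \mathbf G_1=-\mathbf G\sin\phi+\mathbf G'\cos\phi,$$

where $\mathbf G,\mathbf G'$ are standard normal, $\phi$ is uniform on $(0,2\pi)$, and all three are independent. Condition on $\mathbf G$ and $\mathbf G'$, which are almost surely linearly independent. The set

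$$P=\{\mathbf y\in\mathbb R^2:\mathbf z_0+y_1\mathbf G+y_2\mathbf G'\in K\}$$

is compact and convex. The first step picks a uniform point on the chord of $P$ through $\mathbf 0$ at angle $\phi$. The number $R_1$ is the reach of the perpendicular chord through that point.

Fix a point $\mathbf p\in P$ of maximal norm. The acute angle $\alpha$ between $\mathbf p$ and the first chord is uniform on $(0,\pi/2)$. Since $\|\mathbf p\|\ge R_0$, the point $\mathbf q=R_0\mathbf p/\|\mathbf p\|$ lies in $P$. Given $\phi$, choose orthonormal coordinates in which the chord is $[-t_-,t_+]\times\{0\}$ and $\mathbf q=R_0(\cos\alpha,\sin\alpha)$. The triangle spanned by the chord and $\mathbf q$ lies in $P$. So $R_1$ is at least the height of this triangle above the point $(\lambda_0,0)$.

If $R_0\cos\alpha\le t_+$, this height is a tent function of $\lambda_0$ and hence is uniform on $(0,c)$ with $c=R_0\sin\alpha$. Otherwise it is an affine function of $\lambda_0$ and is uniform on $(0,c)$ with

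$$c=\frac{(t_-+t_+)R_0\sin\alpha}{t_-+R_0\cos\alpha}.$$

Since $t_-\le R_0\le t_-+t_+$, in both cases $c\ge R_0\sin\alpha/(1+\cos\alpha)\ge R_0\alpha/2$. Thus $R_1\ge R_0U\alpha/2$ with $U$ uniform on $(0,1)$, and

$$\mathbf E[\Delta_1^-]\le\mathbf E\Big[\log\frac{2}{U\alpha}\Big]=2+\log\frac4\pi<\frac94.\qquad\square$$

Increases of the reach can be arbitrarily large, for instance when the chain leaves a corner. We shall show that a very large increase essentially requires a record in a sequence of independent random variables. For this we need a simple volume estimate.

**LEMMA 4.4.** *Let $C\subseteq\mathbb R^p$, $p\ge2$, be closed and convex with $\mathbf 0\in C$, and let $\boldsymbol\theta$ be uniform on the unit sphere. Then for $\eta>0$,*

$$\mathbf P\big(\operatorname{dist}(\boldsymbol\theta,C)\le\eta,\ \boldsymbol\theta/2\notin C\big)\le3p\eta.$$

PROOF. We may assume $p\eta\le1$. Let $B$ be the closed unit ball and $C'=C\cap B$. If $\boldsymbol\theta$ belongs to the event and $\frac12\le t\le1$, then $t\boldsymbol\theta\notin C$ and $\operatorname{dist}(t\boldsymbol\theta,C)\le\eta$. The projection onto $C$ is a contraction that fixes $\mathbf 0$, so it maps $t\boldsymbol\theta$ into $C'$. Hence $t\boldsymbol\theta\in(C'+\eta B)\setminus C'$.

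By Steiner's formula, $\mu(C'+\eta B)-\mu(C')$ is a combination of intrinsic volumes of $C'$ with nonnegative coefficients. Intrinsic volumes are monotone under inclusion of compact convex sets [Schneider 2014]. So this difference is at most $((1+\eta)^p-1)\mu(B)\le2p\eta\,\mu(B)$. The points $t\boldsymbol\theta$ above fill a volume equal to the probability in question times $(1-2^{-p})\mu(B)$. As $1-2^{-p}\ge\frac34$, the claim follows. $\square$

**THEOREM 4.5.** *For every bounded convex $K\subset\mathbb R^d$ with $d\ge2$, every interior starting point, and all $k\ge1$ and $t>0$,*

$$\mathbf P(|\Delta_k|>t)\le\frac1{k+1}+\frac6{\sqrt t}.$$

PROOF. We may assume $t\ge36$. Put $m=\min(k,\lfloor\sqrt t/2\rfloor)$ and $\varepsilon=e^{-t/2}$. We bound $\mathbf P(\Delta_m>t)$ for an arbitrary interior starting point $\mathbf z$. Conditioning on $\mathbf Z_{k-m}$ then gives the same bound for $\mathbf P(\Delta_k>t)$. Define

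$$S_j=r(\mathbf z,\mathbf G_j),\qquad S^*=\max_{0\le j<m}S_j,\qquad \tilde S=\sup_{|c_0|,\dots,|c_{m-1}|\le\varepsilon}r\Big(\mathbf z,\ \mathbf G_m+\sum_{j<m}c_j\mathbf G_j\Big).$$

All these reaches are measured at the fixed point $\mathbf z$. In particular $S_0,\dots,S_m$ are independent and identically distributed.

*Reduction to the starting point.* Write $\mathbf Z_{j+1}=W_j\mathbf Z_j+(1-W_j)\mathbf y_j$, where $\mathbf y_j$ is the endpoint of the chord towards which the chain moves. Then $W_j$ is uniform on $(0,1)$. For every $\mathbf y\in K$,

$$\mathbf Z_{j+1}+W_j(\mathbf y-\mathbf Z_j)=W_j\mathbf y+(1-W_j)\mathbf y_j\in K.$$

Hence $r(\mathbf Z_{j+1},\mathbf g)\ge W_j\,r(\mathbf Z_j,\mathbf g)$ for all $\mathbf g$, and so $R_j\ge W_0\cdots W_{j-1}S_j$. With

$$Y=\sum_{j=1}^{m-1}\big(\Delta_j^-+\log(1/W_{j-1})\big)$$

we obtain $\max(R_j,S_j)\le e^YR_{m-1}$ for all $j<m$. Lemma 4.3 gives $\mathbf E[Y]\le13m/4$. By Markov's inequality, $\mathbf P(Y>t/2)\le13/(4\sqrt t)$.

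Suppose that $\Delta_m>t$ and $Y\le t/2$. Then there is $\sigma\in\Lambda_m$ with $\varepsilon|\sigma|>\max(R_j,S_j)$ for all $j<m$. We have

$$\mathbf z+\sigma\Big(\mathbf G_m+\sum_{j<m}\frac{\lambda_j}{\sigma}\mathbf G_j\Big)=\mathbf Z_m+\sigma\mathbf G_m\in K.$$

Since $|\lambda_j|\le R_j$, this shows $\tilde S\ge|\sigma|>2S^*$. Therefore

$$\mathbf P(\Delta_m>t)\le\frac{13}{4\sqrt t}+\mathbf P(\tilde S>2S^*). \tag{3}$$

*A fixed threshold.* For a number $s>0$ consider the random closed convex set

$$C=\Big\{\mathbf y\in\mathbb R^{m+1}:\mathbf z+2s\sum_{j=0}^my_j\mathbf G_j\in K\Big\}.$$

It contains $\mathbf 0$, and its law is invariant under orthogonal maps of $\mathbb R^{m+1}$. Let $\mathbf e$ be the last coordinate vector. If $\tilde S>2s$, then $\mathbf e$ or $-\mathbf e$ is within distance $\varepsilon\sqrt m$ of $C$. If $S_m<s$, then neither $\mathbf e/2$ nor $-\mathbf e/2$ lies in $C$. For each of the two signs, the invariance allows us to replace $\pm\mathbf e$ by a uniform unit vector independent of $C$. Lemma 4.4 yields

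$$\mathbf P(\tilde S>2s,\ S_m<s)\le6(m+1)\sqrt m\,\varepsilon\le6t\varepsilon. \tag{4}$$

The dimension $d$ does not appear here.

*Records.* The distribution function $F$ of $S_j$ is continuous, because $S_j=r(\mathbf z,\mathbf G_j/\|\mathbf G_j\|)/\|\mathbf G_j\|$ and the length of $\mathbf G_j$ is independent of its direction. Let $q=\lceil t\rceil$ and choose $s_i$ with $F(s_i)=i/q$ for $0<i<q$.

If $F(S_m)<F(S^*)-1/q$, then $S_m<s_i<S^*$ for some $i$. If also $\tilde S>2S^*$, the event in (4) occurs for $s=s_i$. Moreover, $F(S_m)$ is uniform and independent of $F(S^*)$, whose mean is $m/(m+1)$. Consequently

$$\mathbf P(\tilde S>2S^*)\le\frac1{m+1}+\frac1q+6qt\varepsilon\le\frac1{k+1}+\frac2{\sqrt t}+\frac2t,$$

where we used $12t^3e^{-t/2}\le1$ for $t\ge36$. Finally, Lemma 4.3 gives $\mathbf P(\Delta_k<-t)\le9/(4t)$. Together with (3) we get

$$\mathbf P(|\Delta_k|>t)\le\frac1{k+1}+\frac{21}{4\sqrt t}+\frac{17}{4t}\le\frac1{k+1}+\frac6{\sqrt t}.\qquad\square$$

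### 4.5 Number of Oracle Calls

Let $T_k$ be the number of calls that Algorithm 1 makes in moving from $\mathbf Z_k$ to $\mathbf Z_{k+1}$. Every bounded convex set with interior point $\mathbf z_0$ satisfies the hypothesis of the next theorem for some $\gamma$. The algorithm does not need to know this number.

**THEOREM 4.6.** *Let $K\subset\mathbb R^d$, $d\ge2$, be convex with $B(\mathbf z_0,\delta)\subseteq K\subseteq B(\mathbf z_0,D)$, where $\delta\le1\le D$. Let $\gamma\ge\max(4,D/\delta)$ and $b=\log_2\log_2\gamma$. Then for every $k\ge0$,*

$$\mathbf E[T_k]\le\psi\Big(12+\frac b{k+1}\Big)\le\frac b{k+1}+6\sqrt{\frac b{k+1}}+45. \tag{5}$$

*In particular, $\mathbf E[T_k]<47$ whenever $k+1\ge b$, and for every $N\ge1$,*

$$\sum_{k<N}\mathbf E[T_k]\le H_N\,b+12\sqrt{Nb}+45N. \tag{6}$$

*Furthermore, $\limsup_{N\to\infty}N^{-1}\sum_{k<N}\mathbf E[T_k]<26$.*

PROOF. For $k=0$ the ratio $R_0/w$ lies in $[\delta,D]\subseteq[1/\gamma,\gamma]$. Theorem 4.2 gives $\mathbf E[T_0]\le\psi(b+1)$.

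Let $k\ge1$. By (2) the guess satisfies $R_{k-1}\le w\le2R_{k-1}$. Theorem 4.2 gives

$$\mathbf E[T_k]\le\mathbf E\big[\psi\big(\log_2(2+|\Delta_k|/\log2)\big)\big]. \tag{7}$$

We have

$$\sum_{j=1}^k|\Delta_j|=\log\frac{R_k}{R_0}+2\sum_{j=1}^k\Delta_j^-,\qquad \frac{R_k}{R_0}\le2\gamma\,\frac{\|\mathbf G_0\|}{\|\mathbf G_k\|}.$$

The variables $\log\|\mathbf G_0\|$ and $\log\|\mathbf G_k\|$ have the same finite mean. So Lemma 4.3 implies

$$\sum_{j=1}^k\mathbf E|\Delta_j|\le M:=\log(2\gamma)+\tfrac92k. \tag{8}$$

Splitting the following integral at $M$ and applying Theorem 4.5 below $M$, we find

$$
\begin{aligned}
\mathbf E[\log(1+|\Delta_k|)]&=\int_0^\infty\frac{\mathbf P(|\Delta_k|>t)}{1+t}\,dt\\
&\le\frac{\log(1+M)}{k+1}+\int_0^\infty\frac{\min(1,6/\sqrt t)}{1+t}\,dt+\frac{\mathbf E|\Delta_k|}{1+M}\\
&\le\frac{\log(1+M)}{k+1}+(\log37+2)+1 .
\end{aligned}
$$

Since $2^b\ge2$, we have $1+M\le2^b(1.55+2.25k)\le2^{b+k+1}$. Also $2+x/\log2\le2(1+x)$ for $x\ge0$. Hence

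$$\mathbf E\big[\log_2(2+|\Delta_k|/\log2)\big]\le2+\frac b{k+1}+\frac{3+\log37}{\log2}\le12+\frac b{k+1}.$$

Jensen's inequality in (7) proves the first inequality of (5). The second follows from $\sqrt{12+x}\le\sqrt{12}+\sqrt x$. The next two claims follow from $\psi(13)<47$ and $\sum_{k<N}(k+1)^{-1/2}\le2\sqrt N$.

The function of $|\Delta_k|$ in (7) is increasing and concave. By (8) and Jensen's inequality, the limit superior is at most its value at $9/2$, which is less than $26$. $\square$

For the HITRO chain the parameter $\gamma$ can be read off from one level set of the density.

**COROLLARY 4.7.** *Let $f$ be as in Section 3, with $f^{-1/(n+1)}$ convex. Suppose that $f(\mathbf x)\ge\frac12$ for $\|\mathbf x-\mathbf x^*\|<\delta_f$ and $f(\mathbf x)\le\frac12$ for $\|\mathbf x-\mathbf x^*\|\ge D_f$, where $0<\delta_f\le1\le D_f$. Then Theorem 4.6 bounds the number of evaluations of $f$, with $\gamma=10(n+1)D_f/\delta_f$.*

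PROOF. A point $(\mathbf u,v)$ of $B((\mathbf 0,\frac12),\delta_f/5)$ has $0.3<v<0.7$. Thus $\|\mathbf u/v\|<\delta_f$ and $v^{n+1}<\frac12$, so the point lies in $\mathcal A(f)$.

Conversely, let $(\mathbf u,v)\in\mathcal A(f)$ and $\mathbf x=\mathbf u/v$. Then $0<v<1$. If $\|\mathbf x\|\le D_f$, then $\|\mathbf u\|\le D_f$. Otherwise convexity gives

$$\frac1v>f(\mathbf x^*+\mathbf x)^{-1/(n+1)}\ge\big(2^{1/(n+1)}-1\big)\frac{\|\mathbf x\|}{D_f}\ge\frac{\log2}{n+1}\,\frac{\|\mathbf x\|}{D_f},$$

so $\|\mathbf u\|\le(n+1)D_f/\log2$. We may therefore take $\delta=\delta_f/5$ and $D=2(n+1)D_f$. $\square$

## 5. LOWER BOUNDS

Fix $\gamma\ge4$ and $b=\log_2\log_2\gamma$. Call a convex set $K$ *admissible* if $B(\mathbf z_0,1/\gamma)\subseteq K\subseteq B(\mathbf z_0,1)$. An *exact procedure* is a randomized algorithm that, for every admissible $K$, stops almost surely and returns $(\mathbf Z_1,\dots,\mathbf Z_N)$ with the law of the Hit-and-Run chain. It knows $d$, $N$, $\gamma$, and $\mathbf z_0$. It may call the oracle at any points, and it need not produce the steps in order.

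Let $Q_d(N,\gamma)$ be the infimum, over exact procedures in dimension $d$, of the worst-case expected number of calls. Put $Q(N,\gamma)=\sup_{d\ge2}Q_d(N,\gamma)$.

The two families constructed below consist of regions $\mathcal A(f)$ with $\mathbf z_0=(\mathbf 0,\frac12)$, where $f$ is an indicator function. A value of such an $f$ is a single bit. Hence Theorems 5.2 and 5.3 also hold for the HITRO chain of a log-concave density when the oracle returns the value of the density.

### 5.1 Counting Questions

The following is a form of the standard coding bound.

**LEMMA 5.1.** *Let $\xi$ be uniform on $\{1,\dots,M\}^m$. A randomized procedure asks $T$ yes/no questions about $\xi$ and then announces values for some coordinates of its choice. Let $\nu$ be the number of these coordinates if all announced values are correct, and $\nu=0$ otherwise. Then $\mathbf E[T]\ge\mathbf E[\nu]\log_2M-1$.*

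PROOF. Fix the random numbers of the procedure. The complete answer sequences form a prefix-free set, so their lengths $T_i$ satisfy Kraft's inequality $\sum_i2^{-T_i}\le1$. If sequence $i$ leads to $\nu_i$ announcements, then the probability that it occurs and all of them are correct is at most $M^{-\nu_i}$. Outcomes with an error contribute at most $1$ to $\mathbf E[M^\nu2^{-T}]$. Thus $\mathbf E[M^\nu2^{-T}]\le2$. Average over the random numbers and apply Jensen's inequality. $\square$

### 5.2 The Start-up Term

We hide many scales in one corner, in such a way that every record among the directions reveals one of them.

**THEOREM 5.2.** *For all $N\ge1$ and $\gamma\ge4$,*

$$Q_3(N,\gamma)\ge H_N\big(b-3\log_2(Nb)-12\big).$$

PROOF. Put

$$m=N\lceil b\rceil\le2Nb,\qquad A=4m^3,\qquad \beta=(4A)^{N+1},\qquad M=\lfloor2^b/(32m^3)\rfloor.$$

If $M=0$, the claimed bound is negative. So let $M\ge1$, in which case

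$$b-3\log_2(Nb)-9\le\log_2M\le b. \tag{9}$$

*The regions.* For $\xi\in\{1,\dots,M\}^m$, $\xi_0=1$, and $0\le i\le m$ let

$$a_i=\beta^{-(m-i)M-\xi_i},\qquad \mathbf e_i=\big(\cos(\pi i/m),\sin(\pi i/m)\big).$$

Then $a_i\ge\beta a_{i-1}$ and $a_m\le1/\beta$. Let $f$ be the indicator function of

$$\{\mathbf x\in\mathbb R^2:\|\mathbf x\|<\tfrac12,\ \langle\mathbf x,\mathbf e_i\rangle>-2a_i\text{ for }0\le i\le m\},$$

with $\mathbf x^*=\mathbf 0$. We use the coordinates $\mathbf z=(\mathbf u,v-\frac12)$, so that the chain starts at $\mathbf 0$. The set $K=\mathcal A(f)$ is given by

$$\langle\mathbf z,\mathbf n_i\rangle>-a_i\quad(0\le i\le m),\qquad\text{where }\mathbf n_i=(\mathbf e_i,2a_i), \tag{10}$$

together with $0<v<1$ and $\|\mathbf u\|<v/2$. The last two conditions hold whenever $\|\mathbf z\|<1/6$. Since $\|\mathbf n_i\|\le2$, we have $B(\mathbf 0,a_0/2)\subseteq K\subseteq B(\mathbf 0,1)$. From $\log_2\beta\le8m^2$ we get $\log_2(2/a_0)\le24m^3M\le2^b$. Hence $K$ is admissible.

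*The records.* Let $\boldsymbol\theta_k=\mathbf G_k/\|\mathbf G_k\|$ and $c_{ki}=\langle\boldsymbol\theta_k,(\mathbf e_i,0)\rangle$. Let $\tau_k$ be the first $i$ for which $c_{ki}$ and $c_{k0}$ have opposite signs. The function $\phi\mapsto\langle\boldsymbol\theta_k,(\cos\phi,\sin\phi,0)\rangle$ changes sign at one uniformly distributed point of $(0,\pi)$. So the $\tau_k$ are independent and uniform on $\{1,\dots,m\}$. Each $\tau_k$ can be computed from $\mathbf Z_{k+1}-\mathbf Z_k$ without knowing $\xi$.

Call $k$ a record if $\tau_k>\tau_j$ for all $j<k$. The expected number of records $k<N$ is

$$\sum_{k<N}\frac1m\sum_{i=0}^{m-1}(i/m)^k\ge H_N-\frac Nm. \tag{11}$$

Let $\mathcal E$ be the event that, for all $k<N$, we have $|c_{ki}|\ge2/A$ for all $i$, and $\|\mathbf Z_{k+1}-\mathbf Z_k\|$ is at least $1/A$ times the length of the current chord. Each $c_{ki}$ is uniform on $[-1,1]$, and $c_{km}=-c_{k0}$. Therefore $\mathbf P(\mathcal E^c)\le N(2m+2)/A\le N/m^2$.

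*Decoding.* Suppose that $\mathcal E$ occurs. Since $2a_i\le1/A$, the number $\langle\boldsymbol\theta_k,\mathbf n_i\rangle$ has the sign of $c_{ki}$ and modulus at least $1/A$. In either direction along the chord, the left side of (10) therefore decreases at rate at least $1/A$ for $i=0$ or for $i=\tau_k$. This gives

$$\|\mathbf Z_{k+1}-\mathbf Z_k\|\le A\big(a_{\tau_k}+2\|\mathbf Z_k\|\big).$$

By induction, $\|\mathbf Z_k\|\le(4A)^k\max_{j<k}a_{\tau_j}$ for $1\le k\le N$.

Now let $k<N$ be a record and $i=\tau_k$. Then $\|\mathbf Z_k\|\le a_i/4$. Choose the sign of $\boldsymbol\theta_k$ so that $\langle\boldsymbol\theta_k,\mathbf n_j\rangle>0$ for all $j<i$. For $0\le\lambda<a_i/4$, the point $\mathbf Z_k+\lambda\boldsymbol\theta_k$ satisfies (10) for the indices $j<i$. It satisfies all other constraints because its norm is less than $a_i/2$. So the chord has length at least $a_i/4$, and

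$$\frac{a_i}{4A}\le\|\mathbf Z_{k+1}-\mathbf Z_k\|\le2Aa_i .$$

Different possible values of $a_i$ differ by a factor of at least $\beta>8A^2$. Hence the length of this step determines $\xi_i$.

Take $\xi$ uniformly at random, run an exact procedure, and announce the decoded value of $\xi_{\tau_k}$ for every record $k<N$. By (11),

$$\mathbf E[\nu]\ge H_N-\frac Nm-N\,\mathbf P(\mathcal E^c)\ge H_N-\frac2b.$$

Lemma 5.1 and (9) give $\mathbf E[T]\ge H_N\log_2M-3$, and the claim follows. $\square$

### 5.3 The Linear Term

In high dimension a chain started on the axis of a circular cone approaches the boundary at a geometric rate. It thereby reveals the aperture of the cone to a number of digits proportional to $N$.

**THEOREM 5.3.** *For all $N\ge1$ and $\gamma\ge4$ we have $Q_d(N,\gamma)\ge N/4-4$, provided that $d$ is sufficiently large in terms of $N$.*

PROOF. We may assume $N\ge16$. Let $M=\lfloor(3/2)^N/16\rfloor$, and for $\xi\in\{1,\dots,M\}$ let $\omega=0.6+\xi/(4M)$. Let $f$ be the indicator function of $B(\mathbf 0,\omega)\subset\mathbb R^{d-1}$, with $\mathbf x^*=\mathbf 0$. Then $\mathcal A(f)=\{\|\mathbf u\|<\omega v,\ v<1\}$. As $0.6<\omega\le0.85$, this cone lies between the balls of radii $1/4$ and $1$ around $(\mathbf 0,\frac12)$, so it is admissible.

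Put $g(\mathbf u,v)=\omega^2v^2-\|\mathbf u\|^2$ and $\mathbf Z_k=(\mathbf U_k,V_k)$. Along the unit direction $\boldsymbol\theta=(\boldsymbol\theta_u,\theta_v)$ of step $k$,

$$g(\mathbf Z_k+\lambda\boldsymbol\theta)=g(\mathbf Z_k)+2\lambda\big(\omega^2V_k\theta_v-\langle\mathbf U_k,\boldsymbol\theta_u\rangle\big)-\lambda^2\big(1-(1+\omega^2)\theta_v^2\big).$$

Keep $N$ and $\omega$ fixed and let $d\to\infty$. Both $\theta_v$ and $\langle\mathbf U_k,\boldsymbol\theta_u\rangle$ have second moment at most $1/d$. Chords have length at most $2$, so $v\to\frac12$ in probability, uniformly on the first $N$ chords. With probability tending to one, the endpoints of each chord are thus the two zeros of the parabola above. Its maximum is $g(\mathbf Z_k)+o(1)$. Therefore

$$g(\mathbf Z_{k+1})=\big(g(\mathbf Z_k)+o(1)\big)(1-\eta_k^2).$$

Here $o(1)$ denotes terms tending to zero in probability, and the relative positions $\eta_k$ on the chords are independent and uniform on $(-1,1)$.

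It follows that $\zeta=1-\|\mathbf U_N\|^2/(\omega V_N)^2$ converges in distribution to $\prod_{k<N}(1-\eta_k^2)$, which has mean $(2/3)^N$. By Markov's inequality,

$$\limsup_{d\to\infty}\mathbf P\big(\zeta\ge1/(4M)\big)\le4M(2/3)^N\le\tfrac14.$$

For large $d$ this probability is at most $\frac12$ for each of the $M$ values of $\xi$. Since $0<\omega-\|\mathbf U_N\|/V_N\le\zeta$, the output determines $\xi$ whenever $\zeta<1/(4M)$. Lemma 5.1 with $m=1$ gives

$$\mathbf E[T]\ge\tfrac12\log_2M-1\ge\tfrac12\big(N\log_2\tfrac32-5\big)-1\ge N/4-4.\qquad\square$$

**COROLLARY 5.4.** *There are absolute constants $c,C>0$ such that for all $N\ge1$ and $\gamma\ge4$,*

$$c\,(N+H_N\log_2\log_2\gamma)\le Q(N,\gamma)\le C\,(N+H_N\log_2\log_2\gamma).$$

*For every fixed $N$,*

$$\lim_{\gamma\to\infty}\frac{Q(N,\gamma)}{\log_2\log_2\gamma}=1+\frac12+\dots+\frac1N .$$

*Algorithm 1 attains both the order and the limit.*

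PROOF. The upper bound follows from (6) and $2\sqrt{Nb}\le N+b$. The limit follows from (6) and Theorem 5.2.

Whether a procedure makes any call at all does not depend on $K$. The laws of $\mathbf Z_1$ for $K=B(\mathbf z_0,\frac12)$ and $K=B(\mathbf z_0,1)$ have total variation distance $\frac12$, so $Q\ge\frac12$. With Theorem 5.3 this gives $Q\ge c_1N$ for an absolute $c_1>0$. Next, $3\log_2b\le b/2+6$ and $H_N(3\log_2N+18)=O(N)$. So Theorem 5.2 gives $Q\ge H_Nb/2-c_2N$ for an absolute $c_2$. The last two bounds together imply the lower bound. $\square$

The case $N=1$ also shows that the leading term $\log_2\log_2(1/\rho)$ in Theorem 4.2 is optimal in the worst case over chords of ratio at least $\rho$. Indeed, for a unit direction and $L=(-1,1)$, every chord through $\mathbf z_0$ of an admissible set has ratio at least $1/\gamma$.

## 6. CONCLUSION

On a bounded convex region, exact Hit-and-Run steps can be generated with a bounded expected number of oracle calls once a short start-up phase is over. The bound does not depend on the dimension or the shape of the region. The geometry enters only through a doubly logarithmic start-up cost, which decays like $1/k$ and whose total cannot be avoided in the worst case. Any bound on the number of steps thus becomes a bound on the number of calls, up to a constant factor and this additive term.

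The proofs use convexity and the rotation invariance of the directions, so they do not cover coordinate directions. The lower bounds concern the generation of this particular chain, not sampling by arbitrary methods. We have not optimized the constants 26 and 47, and we have not run experiments. Karawatzki et al. [2005] observed fewer than seven calls per step for their multinormal example up to dimension 100, and on such targets their procedure is likely to remain cheaper. The best possible constant per step is open.
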